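# CONVERGENCE OF THE GRGS METHOD WITHOUT UPDATED BASES: A SHARP TEST FOR RELEASING A BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study the GRGS version of the generalized reduced gradient method on nondegenerate programs with bounded variables and continuously differentiable data. One test is made before a variable leaves its bound, and the search stops at a blocking bound. Every cluster point is then a Kuhn-Tucker point, for any choice of bases with bounded inverses. The constant 1 in the test is the smallest that works in all dimensions, even for linear programs. With a constant larger than 1 and Lipschitz gradients, accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. With analytic data, the original selection rule and a monotone search, the whole sequence converges.*

## 1. INTRODUCTION

GRGS is the version of the generalized reduced gradient method [1] that moves one nonbasic variable at a time. Smeers [16] proved that its cluster points are Kuhn-Tucker points if the program is nondegenerate, the selection rule is modified, and the bases are *updated*, that is, drawn from a closed point-to-set mapping. He expected that such modifications could not all be removed.

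Later proofs for reduced gradient methods [8], [11], [12], [17] also restrict the bases so that basic variables stay away from their bounds in the limit. El Maghri and Elboulqe [5] still assume this "basis property". They describe it as essential, citing a linearly constrained counterexample of Mokhtar-Kharroubi.

We show that GRGS can do without it. With one test on the current tableau, and a search that stops at a blocking bound, any bases with bounded inverses may be used (section 4). This result contains the theorem of [16]. On a nondegenerate program, ordinary pivoting keeps the inverses bounded (section 5). Section 6 shows that the constant in the test cannot be lowered and that the bound on the inverses cannot be dropped. Section 7 proves an iteration bound and convergence of the whole sequence under the further hypotheses listed in the abstract.

The idea of comparing a multiplier with the gradient on the current face goes back to Rosen [15]. Du and Zhang [4] proved convergence of his method for linear constraints, and related tests appear in [7], [13]. Our contribution is a test that remains valid for nonlinear constraints when the basis changes arbitrarily, together with its exact threshold.

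## 2. THE GRGS METHOD

Let P be the program

$$\operatorname{Max} f(X)\quad\text{s.t.}\quad g(X)=0,\quad A\le X\le B. \tag{1}$$

Here $X\in R^N$, the bounds $A_j<B_j$ are finite, and $f$ and $g=(g_1,\dots,g_m)$ are continuously differentiable near the box. We write $\|\cdot\|$ for the maximum norm. A variable is *free* at $X$ if $A_j<X_j<B_j$. A feasible $X$ is a *Kuhn-Tucker point* if, for some row vector $u$, the vector $w=\nabla f-u\nabla g$ satisfies

$$w_j(B_j-X_j)\le0,\qquad w_j(A_j-X_j)\le 0\qquad(j=1,\dots,N). \tag{2}$$

A *basis* at a feasible point is a partition $X=(x,y)$ in which $y$ consists of $m$ free variables and $\partial g/\partial y$ is nonsingular. It is specified by the index set $L$ of the nonbasic variables $x$. Let $S\subset L$ index the free nonbasic variables. P is *nondegenerate* if every feasible point has a basis. Given a basis, put

$$u=\frac{\partial f}{\partial y}\Big(\frac{\partial g}{\partial y}\Big)^{-1},\qquad v=\frac{\partial f}{\partial x}-u\frac{\partial g}{\partial x}. \tag{3}$$

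For $j\in L$, let $r_j$ equal $B_j-X_j$, $X_j-A_j$ or $0$ according as $v_j$ is positive, negative or zero. The original rule and the rule of [16] select an index $s$ attaining, respectively,

$$\Delta=\max\{|v_j| : r_j>0\}, \tag{4}$$

$$\Delta'=\max_{j\in L}|v_j|\,r_j. \tag{4'}$$

An empty maximum is zero. We denote by $E$ whichever of $\Delta,\Delta'$ is used. The number $\Delta'$ is the largest violation of (2) for the multiplier (3), and $\Delta'\le\|B-A\|\Delta$. The method stops if $E=0$.

Otherwise let $h=e_s\operatorname{sign}v_s$. From the current point $(x^\circ,y^\circ)$, the *exact search* of [16] solves

$$\operatorname{Max}\{f(x,y) : (x,y)\text{ feasible},\ x=x^\circ+\theta h,\ \theta\ge0\}. \tag{5}$$

## 3. A BOUNDEDNESS ASSUMPTION AND A RELEASE TEST

**Assumption:** Every iterate has a basis, and the inverses of the matrices $\partial g/\partial y$ used at the iterates are bounded.

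Basic variables may come arbitrarily close to their bounds, and cluster points may be degenerate. The bound on the inverses is automatic when $g$ is affine.

The equations $x=x^\circ+\theta h$ and $g=0$ define a $C^1$ curve $X(\theta)$ through the current point. We continue it as long as the implicit function theorem applies. Put $d=X'(0)$ and $\varphi(\theta)=f(X(\theta))$. Then $\|d\|\ge1$ and $\varphi'(0)=|v_s|$.

A step is a *release* if $x_s$ starts at a bound. For a parameter $\gamma\ge0$, the *release test* is

$$|v_s|\ \ge\ \gamma\,\|d\|\sum_{j\in S}|v_j|. \tag{6}$$

It involves only the reduced gradient and the selected column of the tableau.

To describe the search, fix $\rho\in(0,\infty]$ and $\mu\in(0,\frac12]$. Let $\tau$ be the supremum of the numbers $t\le\rho E$ such that, on $(0,t)$, the curve is defined, $x_s$ and $y$ are free, and $\varphi'>|v_s|/2$. Then $0<\tau<\infty$. The step is *blocked* if $X(\tau)$ is defined and $x_s$ or a component of $y$ is at a bound there.

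**Search rule.** If the step is blocked, the new point is $X(\tau)$. Otherwise it is any feasible point that increases $f$ by at least $\mu|v_s|\tau$.

A solution of (5) is always acceptable in an unblocked step. When $g$ is affine it is acceptable in every step, since in a blocked step it equals $X(\tau)$. One may also follow the curve to the first bound or the first zero of $\varphi'$, when it reaches such a point.

The method is as follows.

(0) Start from a feasible point.

(i) Choose any basis.

(ii) Compute (3). Stop if $E=0$.

(iii) Select $s$ by (4) or (4′). If $x_s$ is at a bound and (6) fails, replace $s$ by an index of $S$ with largest $|v_j|$.

(iv) Apply the search rule and return to (i).

We index iterations by $k$ and consider only infinite sequences. A sequence of feasible points, with bases and indices $s$ such that $r_s>0$, is called *$\gamma$-admissible* if the Assumption holds and

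(a) $|v_s^k|\ge cE_k$ for all $k$, with a constant $c>0$;

(b) every step obeys the search rule;

(c) every blocked release satisfies (6).

Under the Assumption, the method generates $\gamma$-admissible sequences. Indeed, both selection rules give $|v_s|\ge E/\max(1,\|B-A\|)$. A replacement in (iii) divides $|v_s|$ by at most $N\gamma\|d\|$, which is bounded.

## 4. CONVERGENCE PROOF

Consider a $\gamma$-admissible sequence. The quantities $u^k,v^k,d^k,E_k$ are bounded, and in both cases of the search rule

$$f(X^{k+1})-f(X^k)\ge\mu cE_k\tau_k>0. \tag{7}$$

Thus $f(X^k)$ increases to a finite limit $f^*$. The first lemma gives estimates that are uniform in the basis.

**Lemma 1:** There are $\theta_0>0$, $\kappa\ge1$ and a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that the following holds for every $k$. The curve is defined on $[0,\theta_0]$, where

$$\|X'(\theta)\|\le\kappa,\qquad \|X'(\theta)-d^k\|\le\omega(\theta),\qquad \big|\varphi'(\theta)-|v_s^k|\big|\le\omega(\theta). \tag{8}$$

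Moreover, every feasible $Y$ satisfies

$$\Big|f(Y)-f(X^k)-\sum_{j\in L^k}v_j^k(Y_j-X_j^k)\Big|\le\omega(\|Y-X^k\|)\,\|Y-X^k\|. \tag{9}$$

If $\nabla f$ and $\nabla g$ are Lipschitz, one can take $\omega(t)=C_0t$.

*Proof:* The gradients are uniformly continuous on a compact neighborhood of the box. Hence there is $r>0$ such that the basis matrix of iteration $k$ has a uniformly bounded inverse within distance $r$ of $X^k$. On that ball, consider the tangent field
$$\big(h,\,-(\partial g/\partial y)^{-1}(\partial g/\partial x)h\big).$$
It has a bound $\kappa$ and a modulus of continuity independent of $k$. Its product with $\nabla f$ also has such a modulus.

The curve has speed at most $\kappa$ in the ball. It cannot end in the interior, because it would have a limit there from which the implicit function theorem continues it. This gives (8) with $\theta_0=r/(2\kappa)$.

For (9), apply the mean value theorem to $f-u^kg$ on the segment $[X^k,Y]$. This function equals $f$ at both ends, and its gradient at $X^k$ is $(v^k,0)$. In the Lipschitz case all these moduli are linear. ∎

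**Lemma 2:** 1) Given $\varepsilon>0$, choose $t(\varepsilon)>0$ with $t(\varepsilon)\le\min(\theta_0,\rho\varepsilon)$ and $\omega(t(\varepsilon))<c\varepsilon/2$. If $E_k\ge\varepsilon$ and $\tau_k<t(\varepsilon)$, then step $k$ is blocked.

2) In any run of consecutive blocked steps, at most $N$ are not releases.

*Proof:* 1) We have $\tau_k<\rho E_k$. By (8) and (a), the curve is defined and $\varphi'>|v_s^k|/2$ on $[0,t(\varepsilon)]$. So only a bound can determine $\tau_k$.

2) A blocked step leaves the nonbasic variables other than $x_s$ unchanged, and it ends with $x_s$ or a basic variable at a bound. The number of variables at a bound therefore does not decrease in a blocked release, and it increases in any other blocked step. ∎

Define the linearized length and the slope of step $k$ by

$$\ell_k=\tau_k\|d^k\|,\qquad p_k=|v_s^k|/\|d^k\|.$$

Then $\tau_k\le\ell_k\le\kappa\tau_k$. For a blocked step with $\tau_k\le\theta_0$, integration of (8) gives

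$$\begin{aligned}\|X^{k+1}-X^k\|&\le\min\{\kappa\tau_k,\ (1+\omega(\ell_k))\ell_k\},\\ f(X^{k+1})-f(X^k)&\ge(p_k-\omega(\ell_k))\ell_k.\end{aligned} \tag{10}$$

The next lemma bounds the average slope of a path that comes back to a face.

**Lemma 3:** Let $\gamma\ge1$, and put $\omega_1(t)=(1+\sup_kp_k)\,\omega(t)+\kappa\,\omega(\kappa t)$. Let $i<j\le\infty$. Suppose that the steps $i\le k<j$ are blocked releases and that $T=\sum_{i\le k<j}\ell_k\le\theta_0$. If $j=\infty$, let $X^j$ denote $\lim X^k$.

1) If every variable at a bound at $X^i$ has the same value at $X^j$, then

$$\sum_{i\le k<j}p_k\ell_k\le\frac{p_i}{\gamma}(T-\ell_i)+\omega_1(T)T. \tag{11}$$

2) If $j<\infty$, step $j$ is a blocked release, and every variable at a bound at $X^j$ has the same value at $X^i$, then

$$\sum_{i\le k<j}p_k\ell_k\le\frac{p_j}{\gamma}\,T+\omega_1(T)T. \tag{12}$$

*Proof:* By (10), $\|X^j-X^i\|\le\kappa T$ and

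$$\sum_{i\le k<j}p_k\ell_k\le f(X^j)-f(X^i)+\omega(T)T.$$

For 1), apply (9) at $X^i$ with $Y=X^j$. The remainder is at most $\kappa\,\omega(\kappa T)T$. Only the variables of $S^i$ contribute to the linear term, and they do not move during step $i$. By (6) and (10), that term is at most

$$\sum_{a\in S^i}|v_a^i|\;\|X^j-X^{i+1}\|\le\frac{p_i}{\gamma}\,(1+\omega(T))(T-\ell_i).$$

This proves (11).

For 2), apply (9) at $X^j$ with $Y=X^i$. Only $S^j$ contributes, and the linear term has absolute value at most $(p_j/\gamma)(1+\omega(T))T$. ∎

**Theorem 1:** If $\gamma\ge1$, every cluster point of a $\gamma$-admissible sequence is a Kuhn-Tucker point.

*Proof:* Suppose that a cluster point $X^*$ is not.

1) *There are $\varepsilon,R>0$ such that $E_k\ge\varepsilon$ whenever $\|X^k-X^*\|\le R$.* Otherwise $X^k\to X^*$ and $\Delta'_k\to0$ along some sequence of indices. A cluster point of the corresponding $u^k$ would satisfy (2) at $X^*$.

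2) *The sequence converges to $X^*$ through blocked releases.* Put $\delta=\min\{t(\varepsilon),R/(2\kappa)\}$. Choose $k_0$ with
$$\|X^{k_0}-X^*\|\le R/2,\qquad f^*-f(X^{k_0})<\mu c\varepsilon\delta.$$
If $X^{k_0},\dots,X^k$ lie within $R$ of $X^*$, then (7) gives $\tau_{k_0}+\dots+\tau_k<\delta$. These steps are blocked by Lemma 2, and (10) gives $\|X^{k+1}-X^{k_0}\|\le R/2$.

By induction, all steps from $k_0$ on are blocked, $\sum_{k\ge k_0}\ell_k<\infty$, and $X^k\to X^*$. By Lemma 2 and this convergence, we may discard finitely many steps so that all steps are blocked releases and every variable at a bound at $X^k$ has the same value at $X^*$.

3) *Classification of the steps.* Discard further steps so that each remaining pair $(L^k,s_k)$ occurs infinitely often. By the Assumption, the basis matrix of such a pair is nonsingular at $X^*$. Hence $p_k$ has a limit along the iterations that use the pair. Let $p$ be the least of these finitely many limits. Then $p\ge c\varepsilon/\kappa>0$.

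Call $k$ *low* if its pair has limit $p$, and *high* otherwise. After discarding finitely many more steps, there is $\eta>0$ with $p_k\ge p+\eta$ for all high $k$. For a low index $i$, put

$$T_i=\sum_{k\ge i}\ell_k,\qquad \zeta_i=\sup_{k\ge i,\ k\text{ low}}|p_k-p|,\qquad \xi_i=2\zeta_i+\omega_1(T_i).$$

All three tend to zero. Take $i$ so large that $T_i\le\theta_0$.

4) *Both kinds of steps make up a vanishing fraction of $T_i$.* Let $a\ge i$ be low. Let $b$ be either $\infty$ or a later index with the same set of variables at a bound. Let $T$ be the sum of $\ell_k$ over $a\le k<b$, and let $H$ be the part of this sum due to high steps. By 2), inequality (11) applies. Since $\gamma\ge1$, it gives

$$(p-\zeta_i)T+\eta H\le(p+\zeta_i)(T-\ell_a)+\omega_1(T_i)T.$$

Therefore

$$\eta H+p\,\ell_a\le\xi_iT. \tag{13}$$

With $a=i$ and $b=\infty$, this shows that the high steps contribute at most $\xi_iT_i/\eta$ to $T_i$.

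For each low $a\ge i$, now take for $b$ the next low index with the same set of variables at a bound, or $\infty$ if there is none. For a given set, the intervals $[a,b)$ are disjoint, and there are at most $2^N$ sets. Summing (13), we find that the low steps contribute at most $2^N\xi_iT_i/p$. Thus

$$0<T_i\le\xi_i\,(1/\eta+2^N/p)\,T_i,$$

which is impossible for large $i$. ∎

**Relation to the theorem of [16].** In [16], the basis belongs to a set of bases that depends on $X$ through a closed mapping. For each $L$, the feasible points at which $L$ is allowed then form a compact set. So the Assumption holds, and the basic variables stay at a distance at least $\delta_0>0$ from their bounds. We may suppose $\delta_0\le\min_j(B_j-A_j)$.

Choose $\rho$ so small that $\rho E_k<\min(\theta_0,\delta_0/\kappa)$ and $\rho|v_s^k|<1$ for all $k$. Then no basic variable blocks a step and no release is blocked, so (c) is void. Under (4′) we also have $\tau\le\rho|v_s|r_s<r_s$. No step is then blocked, and (5) obeys the search rule.

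The sequences of [16] are therefore $\gamma$-admissible for every $\gamma$, and Theorem 1 contains the theorem proved there. The same argument shows that, with updated bases and the search rule for this $\rho$, the original rule (4) needs no test.

## 5. BASES WITH BOUNDED INVERSES

The following exchange procedure, a standard one in linear algebra [9], enforces the Assumption. It does not use the distances of the free variables to their bounds. Fix $\lambda\ge1$.

(0) Start from any basis at $X$.

(i) Compute the columns, indexed by $S$, of $(\partial g/\partial y)^{-1}(\partial g/\partial x)$. Stop if no entry exceeds $\lambda$ in absolute value.

(ii) Otherwise exchange the basic and the nonbasic variable of such an entry, and return to (i).

**Theorem 2:** If P is nondegenerate, this procedure terminates, and the inverses of the resulting basis matrices are bounded uniformly over the feasible set. With these bases and $\gamma\ge1$, the method of section 3 either stops at a Kuhn-Tucker point or has only Kuhn-Tucker cluster points.

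*Proof:* An exchange involves two free variables and multiplies $|\det\partial g/\partial y|$ by more than 1. So it yields a basis, and no basis recurs.

Let $G_X$ consist of the columns of $\nabla g(X)$ belonging to free variables. We claim that, for some $a>0$, we have $\|zG_X\|_1\ge a\|z\|_1$ for all feasible $X$ and all row vectors $z$. Otherwise there are feasible $X^n\to X$ and $z^n\to z\ne0$ with $\|z^nG_{X^n}\|_1\to0$. A variable free at $X$ is free at $X^n$ for large $n$. Hence $zG_X=0$, which contradicts nondegeneracy.

At termination $G_X=(\partial g/\partial y)[I,Q]$, where the entries of $Q$ are at most $\lambda$ in absolute value. Thus $a\|z\|_1\le N\lambda\|z\,\partial g/\partial y\|_1$, which bounds the inverse. The last assertion follows from Theorem 1. ∎

## 6. TWO COUNTEREXAMPLES

**Theorem 3:** 1) For each $\gamma\in[0,1)$ there are a nondegenerate linear program, a starting point and a choice of bases for which the method converges to a point that is not a Kuhn-Tucker point. This happens with exact search, under either (4) or (4′).

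2) There are a nondegenerate program with quadratic data, a starting point and a fixed basis, valid at all iterates, for which the method with exact search never stops and has no Kuhn-Tucker cluster point. This happens for every $\gamma$ and every selection rule.

*Proof:* 1) Choose an integer $q\ge3$ and $\sigma\in(1,2)$ such that

$$\bar\gamma=\frac{\sigma^{q-1}-1}{\sigma^q-1}>\max(\gamma,\tfrac12).$$

This is possible because $\bar\gamma\to1-1/q$ as $\sigma\to1$. Define

$$b_0=\frac{2\bar\gamma}{\sigma-1},\qquad b_1=\sigma b_0,\qquad b_{n+1}=\sigma b_n-2\quad(1\le n<q).$$

Then
$$b_q=\sigma^qb_0-2\,\frac{\sigma^{q-1}-1}{\sigma-1}=b_0.$$
The differences $b_{n+1}-b_n$, for $1\le n<q$, form a geometric progression of ratio $\sigma$. Hence $b_1>b_2>\dots>b_q=b_0>0$. Also $1/b_0<\sigma-1<1$.

With the indices of $z$ and $w$ taken modulo $q$, and $\eta>0$ small, consider

$$\operatorname{Max}\ \eta t-\sum_{i=1}^q z_i\quad\text{s.t.}\quad w_i=\sum_{n=0}^{q-1}b_nz_{i+n}\quad(i=1,\dots,q),$$

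$$0\le z_i\le2,\qquad -1\le w_i\le2qb_1+1,\qquad -1\le t\le1.$$

The $w_i$ are free at every feasible point, so the program is nondegenerate.

Suppose that $t=0$ and $z=ae_i$, where $0<a\le1/b_0$. Take as basic variables $z_i$ and the $w_j$ with $j\ne i$. Eliminating $z_i$ from the equation for $w_i$ gives:

| nonbasic variable | $v$ | $r$ |
|---|---|---|
| $z_{i+n}$, $1\le n<q$ | $b_n/b_0-1$ | $2$ |
| $w_i$ | $-1/b_0$ | $1+b_0a\le2$ |
| $t$ | $\eta$ | $1$ |

If $\eta<\sigma-1$, both rules select $z_{i+1}$, with $v_s=\sigma-1$. The component of $d$ is $1$ for $z_{i+1}$, $-\sigma$ for $z_i$, and $b_{n+1}-\sigma b_n=-2$ for $w_{i-n}$ with $1\le n<q$. So $\|d\|=2$, and (6) reads

$$\sigma-1\ge(\gamma/\bar\gamma)(\sigma-1)+2\gamma\eta.$$

This holds for small $\eta$. The exact search ends when $z_i$ reaches zero, at $z=(a/\sigma)e_{i+1}$ and $t=0$.

The situation repeats, so the iterates converge to the origin. The origin is not a Kuhn-Tucker point, since $t$ can be increased.

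2) Consider

$$\operatorname{Max}\ x_1-(y+x_1)^2\quad\text{s.t.}\quad x_2-x_1-y^2=0,\quad |x_1|\le1,\ |y|\le1,\ |x_2|\le3.$$

The variable $x_2$ is always free, so the program is nondegenerate. Start at $(x_1,x_2,y)=(-\frac12,-\frac14,\frac12)$ and keep $y$ basic.

Let $W$ be the set of feasible points with $x_2<0$, $y>0$ and $f\ge-\frac12$. On $W$ we have $-\frac12\le x_1<x_2<0$ and $y^2<\frac12$. So the basis is valid on $W$, and no bound is active on its closure. In the coordinates $(x_1,y)$ of the surface, $\partial f/\partial x_1-\partial f/\partial y=1$. The closure of $W$ therefore contains no Kuhn-Tucker point. It remains to show that the iterates stay in $W$.

If $x_2$ is selected, then $x_1$ is fixed and (5) gives $y=-x_1>0$ and $x_2=x_1+x_1^2<0$.

If $x_1$ is selected, then $x_2<0$ is fixed and $x_1=x_2-y^2<0$. Replacing a negative $y$ by $-y$ preserves feasibility in (5) and increases $f$. If $y=0$ is feasible in (5), then so are small positive values of $y$. They are better, since the derivative of $f$ with respect to $y$ along this curve is $-2x_2>0$ at $y=0$. So the new point has $y>0$.

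In both cases $f$ increases, and the new point lies in $W$. No step is blocked: while $f$ increases along the curve, $y$ stays in $(0,1)$ and $x_1$ stays in $[-\frac12,0)$. No release occurs. ∎

In the second example (a), (b) and (c) hold under either (4) or (4′), so the bound on the inverses cannot be omitted from Theorem 1. Both examples confirm the expectation in [16] that some modification of GRGS is needed.

## 7. RATES AND CONVERGENCE OF THE WHOLE SEQUENCE

A blocked step may gain arbitrarily little. This difficulty already arises for greedy methods with one linear constraint [14]. When $\gamma>1$, Lemma 3 limits the number of such steps in a row.

**Theorem 4:** Let $\nabla f$ and $\nabla g$ be Lipschitz, let $\gamma>1$, and put $M=(N+1)2^{3^N}$. For a $\gamma$-admissible sequence there is $C>0$ such that, for all $k$,

$$f(X^{k+M})-f(X^k)\ge C\min_{k\le i<k+M}E_i^2. \tag{14}$$

Hence $E_k\le\varepsilon$ for some $k=O(\varepsilon^{-2})$. The constants depend only on P, $\gamma$, $c$, $\rho$, $\mu$ and the bound on the inverses.

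*Proof:* Let $\varepsilon$ be the least $E_i$ among the $M$ steps. By (7), it suffices to show that $\sum\tau_i\ge a\varepsilon$ over these steps, for a small constant $a>0$. Suppose the contrary.

Since $\omega$ is linear and $\varepsilon$ is bounded, we can take $t(\varepsilon)\ge a\varepsilon$ and $\kappa a\varepsilon\le\theta_0$ when $a$ is small. By Lemma 2, all $M$ steps are blocked, and they include $2^{3^N}$ consecutive releases.

Label each of these releases by the state (lower bound, upper bound or free) of every variable at its starting point. There are at most $3^N$ labels. For each initial segment of the run, including the empty one, record the parity of the number of occurrences of every label. Two of these records coincide. So there is a nonempty block of consecutive steps in which every label occurs an even number of times.

Let $i$ minimize $p_i$ over this block, and let $j\ne i$ be an index of the block with the same label. Apply (11) if $i<j$, and (12) with the indices interchanged if $j<i$. In both cases

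$$p_iT\le(p_i/\gamma)T+\omega_1(T)T,\qquad 0<T\le\kappa a\varepsilon.$$

Here $p_i\ge c\varepsilon/\kappa$, and $\omega_1(T)\le C_1T$ for a constant $C_1$. Thus $(1-1/\gamma)c/\kappa\le C_1\kappa a$, which is false for small $a$. This proves (14).

Summing (14) over consecutive groups of $M$ steps gives the iteration bound. ∎

For analytic data we use two classical facts. First, the ring of germs of real analytic functions at a point is Noetherian. Second, if $F$ is analytic near $z^*$, there are $c_1>0$ and $\nu\in[\frac12,1)$ such that
$$\|\nabla F(z)\|\ge c_1|F(z)-F(z^*)|^\nu$$
near $z^*$ (Łojasiewicz [10]).

The next lemma is a Bernstein-type inequality. The use of the Noetherian property to obtain such inequalities is known; see [6].

**Lemma 4:** Let $F$ be analytic near $x^*$, and let $h=\pm e_s$. There is $c_2>0$ such that, for every segment $[x,x+\theta h]$ close enough to $x^*$,

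$$\int_0^\theta|\partial_sF(x+th)|\,dt\ge c_2\,\theta\,|\partial_sF(x)|.$$

*Proof:* The ideals generated by $\partial_sF,\dots,\partial_s^qF$ increase with $q$, so they stabilize. For some $q$, then, $\partial_s^{q+1}F=\sum_{i=1}^qa_i\,\partial_s^iF$ near $x^*$, with bounded functions $a_i$. For $\theta\le1$, the function $\psi(t)=\partial_sF(x+t\theta h)$ therefore satisfies

$$|\psi^{(q)}|\le C_2\max_{0\le i<q}|\psi^{(i)}|\quad\text{on }[0,1],$$

with $C_2$ independent of the segment.

If the lemma fails, there are functions $\psi_n$ satisfying this inequality with $\int_0^1|\psi_n|<|\psi_n(0)|/n$. Scale them so that $\max_{i<q}|\psi_n^{(i)}(0)|=1$. By Gronwall's inequality, their derivatives up to order $q$ are uniformly bounded. A subsequence then converges in $C^{q-1}$. Its limit is zero, which contradicts the scaling. ∎

Call the search *monotone* if, for every $k$, the new point is a point $X(\theta_k)$ of the curve and $\varphi$ is nondecreasing on $[0,\theta_k]$. Stopping at the first bound or the first zero of $\varphi'$ is an example. The length argument below follows [2], and the derivation of the rates follows [3].

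**Theorem 5:** Let $f$ and $g$ be analytic. Consider a $\gamma$-admissible sequence with $\gamma\ge1$, $E=\Delta$ and a monotone search. Then $\sum\|X^{k+1}-X^k\|<\infty$, and $X^k$ converges to a Kuhn-Tucker point $X^*$.

If $\gamma>1$, then $\|X^k-X^*\|=O(k^{-\alpha})$ for some $\alpha>0$. If in addition $f$ is quadratic and $g$ is affine, then $\|X^k-X^*\|=O(\beta^k)$ for some $\beta\in(0,1)$.

*Proof:* Let $X^*$ be a cluster point, and put $D_k=f^*-f(X^k)>0$. Take a small closed ball $U$ centered at $X^*$.

By the Assumption, every basis used at an iterate in $U$ has a matrix that is nonsingular at $X^*$. For each such $L$, the set $\{g=0\}\cap U$ lies on an analytic graph $y=y_L(x)$. Put $F_L(x)=f(x,y_L(x))$. Its gradient is $v$.

For $U$ small, a variable at a bound at $X^k\in U$ has the same value at $X^*$. Hence $S^k\ne\emptyset$, since otherwise $X^k=X^*$ and $D_k=0$. Apply the Łojasiewicz inequality to $F_L$ as a function of $x_S$, with the other variables fixed at their values at $X^*$. There are finitely many pairs $(L,S)$. After shrinking $U$, we obtain common constants such that

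$$\Delta_k\ge\max_{j\in S^k}|v_j^k|\ge c_1D_k^\nu\qquad(X^k\in U). \tag{15}$$

Shrink $U$ again so that Lemma 4 applies to every $F_L$ and every $s$. Suppose that $\theta\le\theta_k$ and that the arc $X([0,\theta])$ of step $k$ lies in $U$. Monotonicity, Lemma 4, (a) and (15) give

$$D_k-D_{k+1}\ge\varphi(\theta)-\varphi(0)\ge c\,c_1c_2\,\theta D_k^\nu.$$

By concavity,
$$D_k^{1-\nu}-D_{k+1}^{1-\nu}\ge(1-\nu)D_k^{-\nu}(D_k-D_{k+1}).$$
The curves have bounded speed in $U$. So the arc has length at most $C_3(D_k^{1-\nu}-D_{k+1}^{1-\nu})$, for a constant $C_3$.

Choose $k_0$ such that $\|X^{k_0}-X^*\|+C_3D_{k_0}^{1-\nu}$ is less than the radius of $U$. Join the arcs from step $k_0$ on. Up to a first contact with the boundary of $U$, this path would have length at most $C_3D_{k_0}^{1-\nu}$. So no contact occurs. The path has finite length, it converges to $X^*$, and

$$\|X^k-X^*\|\le C_3D_k^{1-\nu}\qquad(k\ge k_0). \tag{16}$$

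By Theorem 1, $X^*$ is a Kuhn-Tucker point.

Now let $\gamma>1$, and put $a_n=D_{k_0+nM}$. By (14) and (15),
$$a_n-a_{n+1}\ge C_4a_{n+1}^{2\nu}$$
with $C_4>0$. If $\nu=\frac12$, then $a_n$ decreases geometrically.

If $\nu>\frac12$, consider $a_{n+1}^{1-2\nu}-a_n^{1-2\nu}$. It is at least $(2\nu-1)4^{-\nu}C_4$ when $a_n\le2a_{n+1}$, and at least $(2^{2\nu-1}-1)a_0^{1-2\nu}$ otherwise. Thus $a_n=O(n^{-1/(2\nu-1)})$, and (16) gives $\alpha=(1-\nu)/(2\nu-1)$.

Finally, if $f$ is quadratic and $g$ is affine, the functions used for (15) are quadratic. The exponent $\nu=\frac12$ is valid for them. At a noncritical point this is immediate. At a critical point it follows from $|z^THz|\le C_H\|Hz\|^2$, which holds for every symmetric matrix $H$ with a suitable constant $C_H$. ∎

## 8. CONCLUDING REMARKS

Updated bases serve two purposes in [16]: they keep the basis matrix away from singularity, and they keep the basic variables away from their bounds. The first cannot be given up, but ordinary pivoting achieves it. The second can be replaced by the test (6). By condition (c), the test may be skipped whenever the release is not blocked.

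The results have the following limits.

- Each iterate must have a basis. We give no procedure for leaving a degenerate iterate.
- With nonlinear constraints, a blocked step must stop at the bound, even if (5) has a better solution on another piece of its feasible set.
- The dimension of the first counterexample grows as $\gamma\to1$, so a smaller constant may suffice in a fixed dimension.
- No rate is proved for $\gamma=1$, and the factor $M$ in Theorem 4 is doubly exponential in $N$.
- Versions of the reduced gradient method that release several bounds at once are not covered, because the count in Lemma 2 fails for them.
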